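\documentclass[journal,onecolumn,11pt]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Eb}{\overline{\mathbb{E}}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\Var}{\mathrm{Var}}

\begin{document}

\title{Worst-Case Marginals for Channel-Constrained Wasserstein Optimal Transport}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Under the mean squared error, Gaussian distributions are usually the hardest to compress or transmit, and Gaussian formulas therefore serve as guarantees for all distributions with the same covariance. We ask whether this remains true for optimal transport through an additive white Gaussian noise channel without common randomness. It does not. For scalar sources, a discrete Gaussian on a fine lattice is strictly harder to transport than the Gaussian at every power $P>0$, by a factor that stays away from one as $P\to\infty$. At low power the usual order is reversed: we find the first-order behavior of the minimum distortion for all scalar marginals with finite fourth moments, and the Gaussian target is the unique easiest one. Our main result determines the true worst case at low power, in every dimension and for arbitrary positive definite covariance matrices $\Sigma$ and $\hat\Sigma$. If $a_1,\ldots,a_L$ are the singular values of $\Sigma^{1/2}\hat\Sigma^{1/2}$, the largest possible excess of the minimum distortion over the squared Wasserstein-2 distance is $2\sum_\ell a_\ell-(\frac32+o(1))(\sum_\ell a_\ell^3)^{1/3}(2P)^{2/3}$. For Gaussian marginals the second term has order $P^{1/2}$. The worst case is asymptotically attained by sparse distributions.
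\end{abstract}

\section{Introduction}

Optimal transport asks how closely a random vector $\hat S$ with a prescribed law $p_{\hat S}$ can follow a random vector $S$ with law $p_S$. For the squared error, the answer is
\begin{align}
W_2^2(p_S,p_{\hat S}):=\min_{p_{S\hat S}\in\Pi(p_S,p_{\hat S})}\E[\|S-\hat S\|^2],
\end{align}
where $\Pi(p_S,p_{\hat S})$ is the set of couplings. When $S$ and $\hat S$ are at different locations, the link between them restricts the couplings that can be realized. A bit pipeline leads to output-constrained source coding \cite{SLY15,XLCZ24} and to rate-distortion-perception theory \cite{BM19}. A noisy channel leads to channel-constrained optimal transport, introduced by Qu \emph{et al.} \cite{QLCYW24}. If the terminals share no randomness, source-channel separation is suboptimal for this problem \cite{QLCYW24,TCN25}, because the channel noise can supply part of the randomness that the decoder would otherwise have to add. Simulating one channel with another \cite{HYBGA} is a related problem.

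Chen \emph{et al.} \cite{CWL25} study Gaussian marginals under rate, dimension, and channel constraints. They close with the remark that the Gaussian distribution is the worst case for the squared error, so that their results can be used as a reference for other marginals. There is good support for this view. It is classical in rate-distortion theory \cite{CT06}, and it extends to source-channel coding over networks \cite{ASAW15}. Recently, Zou \emph{et al.} \cite{ZCOW26} proved it for quadratic Wasserstein rate-distortion-perception coding with any amount of common randomness. When $p_S=p_{\hat S}$, their result covers rate-constrained transport, and hence, by separation, channel-constrained transport with unlimited common randomness.

This paper concerns the remaining case. \emph{Which marginals are the hardest to transport through a Gaussian channel when there is no common randomness?} To our knowledge the question has not been considered. An answer needs converses that detect the absence of common randomness, whereas the optimality results for unrestricted codes in \cite{QLCYW24,CWL25} are obtained by meeting the bound that holds in its presence.

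Some care is needed when $p_S\neq p_{\hat S}$. Gaussian marginals minimize $W_2$ for given covariances \cite{Gelbrich90}, so the total distortion can be large for reasons unrelated to the channel. We therefore compare the \emph{excess} of the distortion over $W_2^2(p_S,p_{\hat S})$. For $p_S=p_{\hat S}$ this is the distortion itself.

We obtain three results.
\begin{enumerate}
\item For scalar sources, the Gaussian is not the worst case at any power, nor in the high-power limit.
\item For fixed scalar marginals, we find the exact first-order behavior of the minimum distortion at low power. In this regime the Gaussian is the best case.
\item For vector sources with arbitrary covariance matrices, we determine the worst case at low power. It obeys a two-thirds power law with an explicit constant.
\end{enumerate}

The converses place an auxiliary observer inside the channel noise. Auxiliary noisy observations go back to Ozarow \cite{Ozarow80} and Reznic \emph{et al.} \cite{RFZ06}, and Zou \emph{et al.} \cite{ZCOW26} use an intermediate observation to construct couplings. Here the device is combined with a Hermite expansion of the decoder, which measures how poorly Gaussian noise generates a non-Gaussian output.

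Section \ref{sec:def} sets up the problem. Sections \ref{sec:lattice}, \ref{sec:fixed}, and \ref{sec:worst} present the three results, and Section \ref{sec:conclusion} concludes. The proofs are in the appendices.

Information is measured in nats. We write $H(\cdot)$, $I(\cdot;\cdot)$, and $D(\cdot\|\cdot)$ for entropy, mutual information, and relative entropy. The standard Gaussian measure in any dimension is $\gamma$, and $\phi$ and $\Phi$ are its scalar density and distribution function. A sequence $S^n=(S(1),\ldots,S(n))$ is regarded as one column vector. We write $\|\cdot\|$ for the Euclidean norm, $\|Z\|_r:=(\E[\|Z\|^r])^{1/r}$, $(x)_+:=\max\{x,0\}$, and $x\wedge y:=\min\{x,y\}$.

\section{Channel-Constrained Optimal Transport with Arbitrary Marginals}\label{sec:def}

Let $p_S$ and $p_{\hat S}$ be zero-mean laws on $\mathbb R^L$ with positive definite covariance matrices $\Sigma$ and $\hat\Sigma$. The channel is $Y=X+N$, where $N\sim\mathcal N(0,1)$ is independent of $X$. It is memoryless and is used once per source vector.

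\begin{definition}
A length-$n$ code of power $P$ consists of an encoder $p_{X^n|S^n}$ and a decoder $p_{\hat S^n|Y^n}$ such that, under
\begin{align}
p_{S^nX^nY^n\hat S^n}=p_S^n\,p_{X^n|S^n}\,p^n_{Y|X}\,p_{\hat S^n|Y^n},
\end{align}
we have $\E[\|X^n\|^2]\leq nP$ and $p_{\hat S^n}=p_{\hat S}^n$. The infimum of $\frac1n\E[\|S^n-\hat S^n\|^2]$ over all $n$ and all such codes is denoted by $\overline D_c(P|p_S,p_{\hat S})$.
\end{definition}

Expanding the square gives
\begin{align}
\overline D_c(P|p_S,p_{\hat S})=\tr(\Sigma+\hat\Sigma)-2J(P),\qquad J(P):=\sup\frac1n\E[\langle S^n,\hat S^n\rangle],
\end{align}
and we call $\frac1n\E[\langle S^n,\hat S^n\rangle]$ the correlation of the code. Codes can be concatenated, and they can be padded with symbols for which the input is zero and the output is drawn independently. Hence requiring codes of all sufficiently large lengths, as in \cite{CWL25}, gives the same quantity. For the same reason, $J$ is concave. It is also nondecreasing, with $J(0)=0$.

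\begin{definition}
The excess distortion is
\begin{align}
\Delta(P|p_S,p_{\hat S}):=\overline D_c(P|p_S,p_{\hat S})-W_2^2(p_S,p_{\hat S}).
\end{align}
Its supremum over all zero-mean pairs with covariance matrices $\Sigma$ and $\hat\Sigma$ is denoted by $\Delta^*(P)$. Its value for the Gaussian pair is denoted by $\Delta^G(P)$.
\end{definition}

The matrices $\Sigma$ and $\hat\Sigma$ need not commute. Take a singular value decomposition $\Sigma^{1/2}\hat\Sigma^{1/2}=\Theta A\hat\Theta^T$ with $A=\mathrm{diag}(a_1,\ldots,a_L)$ and $a_1\geq\cdots\geq a_L>0$. For commuting matrices with paired eigenvalues $\lambda_\ell$ and $\hat\lambda_\ell$, the $a_\ell=(\lambda_\ell\hat\lambda_\ell)^{1/2}$ are the weights that appear throughout \cite{CWL25}. The invertible substitution
\begin{align}
S\mapsto A^{1/2}\Theta^T\Sigma^{-1/2}S,\qquad \hat S\mapsto A^{1/2}\hat\Theta^T\hat\Sigma^{-1/2}\hat S
\end{align}
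preserves $\langle S,\hat S\rangle$. It therefore preserves $J$ and $\Delta=2\max_{p_{S\hat S}}\E[\langle S,\hat S\rangle]-2J$. It also turns both covariance matrices into $A$. In studying $\Delta^*$ we may thus assume $\Sigma=\hat\Sigma=A$, in which case
\begin{align}
\Delta(P|p_S,p_{\hat S})=2\,\tr(A)-W_2^2(p_S,p_{\hat S})-2J(P).\label{eq:balanced}
\end{align}
In these coordinates, all the hard examples below have $p_S=p_{\hat S}$. Theorems \ref{thm:lattice} and \ref{thm:worst} therefore also hold when the supremum is restricted to the perfect realism setting $p_S=p_{\hat S}$.

\section{Lattice Marginals}\label{sec:lattice}

For $L=1$ and Gaussian marginals, uncoded transmission is optimal \cite{QLCYW24,CWL25}, and
\begin{align}
\Delta^G(P)=2a_1\left(1-\sqrt{\frac{P}{P+1}}\right).
\end{align}
With common randomness and $p_S=p_{\hat S}$, every non-Gaussian law achieves a strictly smaller distortion \cite[Corollary 2]{ZCOW26}. Our first result, proved in Appendix \ref{app:lattice}, shows that this guarantee is lost without common randomness.

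\begin{theorem}\label{thm:lattice}
Let $L=1$. For every $P_0>0$ there is a $c>0$ such that
\begin{align}
\Delta^*(P)\geq(1+c)\Delta^G(P)\quad\text{for all }P\geq P_0.
\end{align}
\end{theorem}

The example is a discrete Gaussian on $\delta\mathbb Z$ with $\delta^2=\eta/(P+1)$ and $\eta$ small. Discreteness has two effects. It makes the source easier to describe, but the relative gain is exponentially small in $1/\eta$. This is the flatness phenomenon of lattice Gaussian coding \cite{LLBS14}. It also forces the decoder to round the continuous channel noise to the lattice, at a relative cost of order $\eta$. The proof shows that no block code avoids this cost.

\section{Fixed Marginals at Low Power}\label{sec:fixed}

For a law $q$ on $\mathbb R$ with finite variance, define
\begin{align}
\kappa(q):=\max_{p_{TG}\in\Pi(q,\mathcal N(0,1))}\E[TG].
\end{align}
The maximum is attained by the monotone coupling, and it is positive unless $q$ is a point mass. By the Cauchy--Schwarz inequality, $\kappa$ is $1$-Lipschitz with respect to $W_2$, and $\kappa(q)$ is at most the standard deviation of $q$, with equality exactly when $q$ is Gaussian. The next result is proved in Appendix \ref{app:fixed}.

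\begin{theorem}\label{thm:fixed}
Let $L=1$, and let $p_S$ and $p_{\hat S}$ have variances $\sigma^2$ and $\hat\sigma^2$ and finite fourth moments. As $P\to0$,
\begin{align}
\overline D_c(P|p_S,p_{\hat S})=\sigma^2+\hat\sigma^2-2\sigma\kappa(p_{\hat S})\sqrt P+o(\sqrt P).
\end{align}
This is achieved by codes of length one.
\end{theorem}

The two marginals play different roles. The source matters only through its variance. The target matters through its resemblance to the channel noise, and the Gaussian is the unique target with the largest coefficient.

For $p_S=p_{\hat S}$, every non-Gaussian law with a finite fourth moment is thus strictly harder than the Gaussian once $P$ is small. With common randomness, a correlation of $\sigma^2\sqrt{P/(P+1)}$ is always achievable \cite{ZCOW26}. Its absence therefore costs, asymptotically, a factor of at least $\sigma^2/\kappa(p_{\hat S})^2$ in power. This factor is $\pi/3$ for a uniform law. It is $\pi/2$ for a symmetric binary law, the value familiar from hard-decision decoding, although here the decoder sees the unquantized output and the blocklength is arbitrary.

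\section{Worst-Case Marginals at Low Power}\label{sec:worst}

Since $\kappa(q)$ can be arbitrarily small at unit variance, Theorem \ref{thm:fixed} shows that no correlation of order $\sqrt P$ can be guaranteed for all marginals. The following theorem, proved in Appendix \ref{app:worst}, identifies what can be guaranteed.

\begin{theorem}\label{thm:worst}
For every $L\geq1$ and all positive definite $\Sigma$ and $\hat\Sigma$, as $P\to0$,
\begin{align}
\Delta^*(P)=2\sum_{\ell=1}^La_\ell-\frac32\left(\sum_{\ell=1}^La_\ell^3\right)^{1/3}(2P)^{2/3}+o(P^{2/3}).
\end{align}
\end{theorem}

Uncoded transmission gives $\Delta^G(P)\leq2\sum_\ell a_\ell-2a_1\sqrt{P/(P+1)}$ \cite{CWL25}. Hence, at low power, the Gaussian pair is far from the worst case in every dimension.

The formula has the following interpretation. Put
\begin{align}
\zeta:=\sum_{\ell=1}^La_\ell^3.
\end{align}
For a large parameter $\nu$, let $b:=\sqrt{2\ln\nu}$, and let $p_S=p_{\hat S}$ have the independent components
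\begin{align}
S_\ell=\sqrt\nu\,b\,(B_\ell-p_\ell),\qquad B_\ell\sim\mathrm{Bernoulli}(p_\ell),\qquad p_\ell(1-p_\ell)=\frac{a_\ell}{\nu b^2},\quad p_\ell<\frac12.\label{eq:sparse}
\end{align}
This source consists of rare spikes of energy $\nu b^2$. Sending the position of a spike digitally takes about $\ln\nu$ nats, or $b^2$ units of channel energy. Digital power $P_d$ thus yields a correlation of about $\nu P_d$. On the other hand, $\kappa(p_{S_\ell})\approx a_\ell/\sqrt\nu$. Spikes are so rare that all $L$ components can share the channel, and analog power $P_a$ yields about $\sqrt{\zeta P_a/\nu}$. Sparsity therefore helps digital transmission and hurts analog transmission. When both are used, the best division of $P=P_a+P_d$ gives $\nu P+\zeta/(4\nu^2)$, and the least favorable sparsity gives
\begin{align}
\min_{\nu>0}\left\{\nu P+\frac{\zeta}{4\nu^2}\right\}=\frac34\zeta^{1/3}(2P)^{2/3},\quad\text{attained at }\nu=\left(\frac{\zeta}{2P}\right)^{1/3}.\label{eq:minimax}
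\end{align}
At this point the power is divided evenly. The proof has two parts: no code does better for \eqref{eq:sparse}, and no pair of marginals is harder.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|c|c|}
\hline
& Gaussian law & Worst law\\ \hline
Unlimited common randomness & $(\sum_\ell a_\ell^2)^{1/2}P^{1/2}$ & $(\sum_\ell a_\ell^2)^{1/2}P^{1/2}$\\ \hline
No common randomness, arbitrary codes & order $P^{1/2}$ & $\frac34(\sum_\ell a_\ell^3)^{1/3}(2P)^{2/3}$\\ \hline
No common randomness, separation & $a_1P$ & $a_1P$\\ \hline
\end{tabular}
\medskip
\caption{Leading term of the best correlation as $P\to0$ when $p_S=p_{\hat S}$.}
\label{tab:compare}
\end{table}

Table \ref{tab:compare} places the theorem beside the cases that follow from \cite{CWL25,ZCOW26}. In the worst case, common randomness is worth an unbounded factor over joint coding, and joint coding is worth an unbounded factor over separation. The converses of Theorems \ref{thm:fixed} and \ref{thm:worst} use only the total energy $nP$, so additional bandwidth changes neither result.

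\section{Conclusion}\label{sec:conclusion}

Without common randomness, the Gaussian formulas for channel-constrained optimal transport are not guarantees for other marginals. A Gaussian target benefits from its match with the channel noise. At low power, the correlation that can be guaranteed from second moments alone has order $P^{2/3}$ and is governed by the $\ell_3$ norm of $(a_1,\ldots,a_L)$.

We have not determined $\Delta^*(P)$ at a fixed power. For $L\geq2$, we have shown $\Delta^*(P)>\Delta^G(P)$ only for small $P$. The exact high-power ratio in Theorem \ref{thm:lattice} is also open.

\appendices

\section{Auxiliary Results}\label{app:aux}

From now on, $X$, $N$, and $Y$ denote the whole input, noise, and output vectors of a code. The index $i$ runs over the $nL$ real coordinates $S_i$ and $\hat S_i$ of $S^n$ and $\hat S^n$, and $\Eb[Z_i]:=\frac1n\sum_i\E[Z_i]$. All asymptotic estimates in the converses are uniform over codes and blocklengths.

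If $T=(T_i)$ has independent coordinates, then $\sum_iI(T_i;Z)\leq I(T;Z)$ for every $Z$. If the $T_i$ are also bounded, with $\Lambda_i(x):=\ln\E[e^{xT_i}]$, the Donsker--Varadhan inequality applied conditionally on $Z$ gives
\begin{align}
\Eb[T_i\psi_i(Z)]\leq\frac1nI(T;Z)+\Eb[\Lambda_i(\psi_i(Z))]\label{eq:DV}
\end{align}
for all bounded functions $\psi_i$.

For $t\in(0,1)$, write $N=\sqrt tN_1+\sqrt{1-t}N_2$ with independent standard Gaussian vectors $N_1$ and $N_2$, and let
\begin{align}
W:=X+\sqrt tN_1.
\end{align}
Then $S^n\leftrightarrow X\leftrightarrow W\leftrightarrow Y\leftrightarrow\hat S^n$ is a Markov chain. Consequently,
\begin{align}
\E[S_i\hat S_i]=\E\big[S_i\,\E[\hat S_i|W]\big],\quad I(S^n;W)\leq\frac n2\ln\left(1+\frac Pt\right),\quad I(\hat S^n;X)\leq\frac n2\ln(1+P).\label{eq:basic}
\end{align}
Let $\mathcal I(u):=\phi(\Phi^{-1}(u))$, which is the value of $\kappa$ for a Bernoulli$(u)$ law. This function is concave with $\mathcal I'=-\Phi^{-1}$. As $u\to0$, both $\mathcal I(u)/u$ and $\mathcal I'(u)$ are asymptotic to $\sqrt{2\ln(1/u)}$.

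\begin{lemma}\label{lem:split}
Let $T$ be a square-integrable real function of $\hat S^n$, and put $V:=\E[T|X]$ and $v:=\E[T|W]$. Then $\E[v|X]=V$ and
\begin{align}
\Var(v|X)\leq t(1-t)\kappa(p_{T|X})^2+t^2\Var(T|X).\label{eq:splitA}
\end{align}
If $T\in\{0,1\}$, then also
\begin{align}
\Var(v|X)&\leq t\,\mathcal I(V)^2+(t/t_0)^2V^{2/(1+t_0)}&&\text{for }t\leq t_0\leq1,\label{eq:splitB}\\
\E[v^6|X]&\leq V^5&&\text{for }t\leq1/25.\label{eq:splitC}
\end{align}
\end{lemma}

\begin{IEEEproof}
Condition on $X=x$ and let $g(z):=\E[T|Y=x+z]$. Then $v=(U_tg)(N_1)$, where $(U_tg)(z):=\E[g(\sqrt tz+\sqrt{1-t}N_2)]$. If $w_k$ is the squared $L^2(\gamma)$ norm of the degree-$k$ Hermite component of $g$, then
\begin{align}
\Var(v|X=x)=\sum_{k\geq1}t^kw_k,\qquad\sum_{k\geq1}w_k\leq\Var(T|X=x).
\end{align}
Moreover, $\sqrt{w_1}=\max_{\|u\|=1}\E[T\langle u,N\rangle|X=x]\leq\kappa(p_{T|X=x})$. Using $t^k\leq t^2$ for $k\geq2$ gives \eqref{eq:splitA}.

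Nelson's hypercontractive inequality \cite{Nelson73} states that $\|U_tg\|_{L^r(\gamma)}\leq\|g\|_{L^{1+(r-1)t}(\gamma)}$ for $r\geq1$. For binary $T$ we have $0\leq g\leq1$, so the right side is at most $V^{1/(1+(r-1)t)}$. Taking $r=6$ gives \eqref{eq:splitC}. Taking $r=2$ and using $\sum_{k\geq2}t^kw_k\leq(t/t_0)^2\|U_{t_0}g\|^2_{L^2(\gamma)}$ gives \eqref{eq:splitB}.
\end{IEEEproof}

The next two lemmas supply the analog and the digital codes. Let $\mathcal L_x(y):=e^{\langle x,y\rangle-\|x\|^2/2}$ be the density of $\mathcal N(x,I)$ with respect to $\gamma$. For $\|x\|\leq1$, direct computation gives
\begin{align}
\|\mathcal L_x-1-\langle x,\cdot\rangle\|^2_{L^2(\gamma)}=e^{\|x\|^2}-1-\|x\|^2\leq\|x\|^4,\qquad\|\mathcal L_x-1\|_{L^4(\gamma)}=O(\|x\|).\label{eq:LR}
\end{align}

\begin{lemma}\label{lem:analog}
Let $X\in\mathbb R^n$ be a function of $S^n$ with $\E[X]=0$ and $\|X\|\leq\xi\leq1$. Let $(T,G)$ be any coupling of $p_{\hat S}^n$ and $\mathcal N(0,I_n)$. There is a length-$n$ code with input $X$ such that
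\begin{align}
\E[\langle S^n,\hat S^n\rangle]\geq\tr\big(\E[S^nX^T]\,\E[GT^T]\big)-c_0\,\xi\,\|X\|_2\|S^n\|_2\|T\|_2,
\end{align}
where $c_0$ is an absolute constant.
\end{lemma}

\begin{IEEEproof}
The density of $Y$ with respect to $\gamma$ is $\mathcal L:=\E[\mathcal L_X]$. By Jensen's inequality, $\mathcal L\geq r:=e^{-\|X\|_2^2/2}\geq\frac12$. Given $Y=y$, the decoder samples from $p_{T|G=y}$ with probability $r/\mathcal L(y)$, and from $p_{\hat S}^n$ otherwise. The output law is $rp_{\hat S}^n+(1-r)p_{\hat S}^n$, as required.

Let $f(y):=\E[S^n\mathcal L_X(y)]$, $f_1(y):=\E[S^nX^T]y$, and $g(y):=\E[T|G=y]$. Then $\E[\langle S^n,\hat S^n\rangle]=\int\langle rf/\mathcal L,g\rangle\,d\gamma$, whereas $\int\langle f_1,g\rangle\,d\gamma$ is the trace in the statement. We have
\begin{align}
\|rf/\mathcal L-f_1\|_{L^2(\gamma)}\leq\|f-f_1\|_{L^2(\gamma)}+2\|\mathcal L-r\|_{L^4(\gamma)}\|f_1\|_{L^4(\gamma)}.
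\end{align}
By \eqref{eq:LR}, Minkowski's inequality, and $\E[S^n]=0$, the first term is at most $\xi\|X\|_2\|S^n\|_2$, and $\|\mathcal L-r\|_{L^4(\gamma)}=O(\xi)$. Since $f_1$ is linear, $\|f_1\|_{L^4(\gamma)}\leq3^{1/4}\|f_1\|_{L^2(\gamma)}\leq3^{1/4}\|X\|_2\|S^n\|_2$. The claim follows from $\|g\|_{L^2(\gamma)}\leq\|T\|_2$.
\end{IEEEproof}

\begin{lemma}\label{lem:digital}
Let $(S,\hat S)$ be any coupling of $p_S$ and $p_{\hat S}$, and let $M$ be a discrete function of $S$. If $P>e^{2H(M)}-1$, then $J(P)\geq\E[\langle\E[S|M],\hat S\rangle]$.
\end{lemma}

\begin{IEEEproof}
Since $H(M)$ is below capacity, the decoder can recover $M^n$ with vanishing error probability. By a maximal coupling, it can modify its estimate so that the law is exactly $p_M^n$ while the error probability still vanishes. It then applies $p^n_{\hat S|M}$. If $M^n$ were known exactly, the correlation would be $\E[\langle\E[S|M],\hat S\rangle]$. The error event changes it by $o(1)$, because $\|S^n\|^2/n$ is uniformly integrable.
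\end{IEEEproof}

\section{Proof of Theorem \ref{thm:lattice}}\label{app:lattice}

Let $d:=1/(1+P)$ and $\delta^2:=\eta d$, where $\eta\in(0,\frac18]$ will depend only on $P_0$. Let $p_S=p_{\hat S}=q$, where $q(s)\propto e^{-s^2/2}$ on $\delta\mathbb Z$. The variance $\sigma^2$ of $q$ tends to $1$ as $\delta\to0$, so $\sigma^2\in[\frac12,2]$ for small $\eta$. We rescale at the end.

Put $\vartheta(u):=\sum_{k\in\mathbb Z}e^{-2\pi^2k^2u/\delta^2}$. By Poisson summation, for all real $x$ and $u>0$,
\begin{align}
2-\vartheta(u)\leq\frac{\delta}{\sqrt{2\pi u}}\sum_{s\in\delta\mathbb Z}e^{-(s-x)^2/(2u)}\leq\vartheta(u),\label{eq:poisson}
\end{align}
with equality on the right at $x=0$. The number $\varepsilon:=2\ln\vartheta(d/2)=O(e^{-\pi^2/\eta})$ depends only on $\eta$.

Let $T$ take values in $\delta\mathbb Z$ and have variance $z$. We need two facts about $T$. First, comparing $p_T$ with the law proportional to $e^{-(s-\E[T])^2/(2u)}$ gives $2H(T)\leq\ln(2\pi u/\delta^2)+z/u+2\ln\vartheta(u)$. Since $2H(q)=\ln(2\pi/\delta^2)+\sigma^2+2\ln\vartheta(1)$ and $\vartheta\geq1$,
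\begin{align}
2H(q)-2H(T)\geq\ln\frac1u+\sigma^2-\frac zu-\varepsilon\quad\text{for all }u\geq\frac d2.\label{eq:entropy}
\end{align}
Second, with $\kappa=\kappa(p_T)$,
\begin{align}
z-\kappa^2\geq\frac{\delta^2}{13}\quad\text{if }z\geq\frac d4.\label{eq:round}
\end{align}
If $\kappa\leq\delta$, this follows from $z\geq2\delta^2$. If $\kappa>\delta$, take the optimal coupling of $T$ and $G$ and use the left side of \eqref{eq:poisson}:
\begin{align}
z-\kappa^2=\E[(T-\E[T]-\kappa G)^2]\geq\E[\mathrm{dist}(\E[T]+\kappa G,\delta\mathbb Z)^2]\geq(2-\vartheta(\delta^2))\frac{\delta^2}{12}\geq\frac{\delta^2}{13}.
\end{align}

Now consider any code and take $t=\frac12$. Let $d_1:=1/(1+2P)\in[d/2,d]$. Apply \eqref{eq:entropy} with $u=d_1$ to $p_{S_i|W}$ and average. By \eqref{eq:basic}, the left side averages to at most $\ln(1/d_1)$. Hence $\Eb[\Var(S_i|W)]\geq d_1(\sigma^2-\varepsilon)$, and
\begin{align}
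\Eb\big[\E[S_i|W]^2\big]\leq\sigma^2(1-d_1+2d\varepsilon).\label{eq:enc}
\end{align}

Next let $z_i:=\Var(\hat S_i|X)$ and $\omega:=\Eb[1\{z_i<d/4\}]$. Apply \eqref{eq:entropy} to $p_{\hat S_i|X}$, with $u=d$ if $z_i\geq d/4$ and $u=d/2$ otherwise. In the second case, the right side exceeds its value at $u=d$ by $\ln2-z_i/d>0.4$. By \eqref{eq:basic}, the left side averages to at most $\ln(1/d)$. Therefore
\begin{align}
\Eb[z_i]\geq d(\sigma^2-\varepsilon+0.4\omega).
\end{align}
Combining this with \eqref{eq:splitA} and \eqref{eq:round}, we obtain
\begin{align}
\Eb\big[\E[\hat S_i|W]^2\big]&\leq\sigma^2-\Eb[z_i]+\tfrac14\Eb[\kappa(p_{\hat S_i|X})^2]+\tfrac14\Eb[z_i]\nonumber\\
&\leq\sigma^2-\tfrac12\Eb[z_i]-(1-\omega)\frac{\eta d}{52}\nonumber\\
&\leq\sigma^2\left(1-\frac d2\right)-d\left(\frac\eta{52}-\frac\varepsilon2\right)\leq\sigma^2\left(1-\frac d2-\frac{\eta d}{200}\right),\label{eq:dec}
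\end{align}
where the last step holds for small $\eta$. The correlation of the code equals $\Eb[\E[S_i|W]\E[\hat S_i|W]]$, and $(1-d_1)(1-d/2)=1-d$. By \eqref{eq:enc}, \eqref{eq:dec}, and the Cauchy--Schwarz inequality, for $P\geq P_0$,
\begin{align}
\left(\frac{J(P)}{\sigma^2}\right)^2\leq1-(1+c)d,\qquad c:=\frac{2P_0}{1+2P_0}\cdot\frac\eta{200}-2\varepsilon.
\end{align}
Choose $\eta$ so small that $c>0$. After rescaling $q$ to have variance $a_1$, we find
\begin{align}
\Delta^*(P)\geq2a_1\left(1-\sqrt{1-(1+c)d}\right)\geq(1+c)\,2a_1\left(1-\sqrt{1-d}\right)=(1+c)\Delta^G(P),
\end{align}
because $1-\sqrt{1-x}$ is convex and vanishes at $0$.

\section{Proof of Theorem \ref{thm:fixed}}\label{app:fixed}

Let $S'$ and $\hat S'$ be the centered versions of $S1\{|S|\leq R\}$ and $\hat S1\{|\hat S|\leq R\}$. They converge to $S$ and $\hat S$ in $L^4$ as $R\to\infty$. Write $\kappa:=\kappa(p_{\hat S})$.

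For achievability, apply Lemma \ref{lem:analog} with $n=1$, $X=\sqrt PS'/\|S'\|_2$, and the coupling that attains $\kappa$. This gives $J(P)\geq\kappa\sqrt P\,\E[SS']/\|S'\|_2-O(P)$ for each large $R$. Letting $R\to\infty$ shows that $\liminf_{P\to0}J(P)/\sqrt P\geq\sigma\kappa$.

For the converse, we first reduce to bounded marginals. Let $f$ and $g$ be centered under $p_S$ and $p_{\hat S}$. Let $\pi_1$ and $\pi_0$ be densities of $p_{S_i\hat S_i}$ and $p_Sp_{\hat S}$. Factor $\pi_1-\pi_0=(\sqrt{\pi_1}+\sqrt{\pi_0})(\sqrt{\pi_1}-\sqrt{\pi_0})$, and use the Cauchy--Schwarz inequality together with $\int(\sqrt{\pi_1}-\sqrt{\pi_0})^2\leq D(\pi_1\|\pi_0)$. This yields
\begin{align}
|\E[f(S_i)g(\hat S_i)]|\leq2\|f(S)\|_4\|g(\hat S)\|_4\sqrt{I(S_i;\hat S_i)}.
\end{align}
Since $\sum_iI(S_i;\hat S_i)\leq nP/2$, truncating both sequences changes the correlation by at most
\begin{align}
\sqrt{2P}\big(\|S-S'\|_4\|\hat S\|_4+\|S'\|_4\|\hat S-\hat S'\|_4\big).
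\end{align}
The truncated system is a code for $(p_{S'},p_{\hat S'})$, and $\|S'\|_2\,\kappa(p_{\hat S'})\to\sigma\kappa$. It therefore suffices to treat marginals supported on a bounded interval $[-R,R]$.

Take $t=P^{1/3}$ and $v_i:=\E[\hat S_i|W]$. Let $\tau_i$ be the total variation distance between $p_{\hat S_i|X}$ and $p_{\hat S}$. Pinsker's inequality and \eqref{eq:basic} give $\Eb[\tau_i^2]\leq P/4$. Also, $|\E[\hat S_i|X]|\leq2R\tau_i$, and $\kappa(p_{\hat S_i|X})\leq\kappa+2R\sqrt{\tau_i}$ by the Lipschitz property. By \eqref{eq:splitA},
\begin{align}
\Eb[v_i^2]\leq R^2P+t(\kappa^2+o(1))+t^2R^2=t(\kappa^2+o(1)).
\end{align}
Let $\theta:=\sqrt P/(t\sigma\kappa)$. Then $\theta v_i\to0$ uniformly, and $\ln\E[e^{xS}]\sim\sigma^2x^2/2$ as $x\to0$. Applying \eqref{eq:DV} with $\psi_i=\theta v_i$ and using \eqref{eq:basic}, we conclude that
\begin{align}
\Eb[S_i\hat S_i]=\Eb[S_iv_i]\leq\frac{P}{2t\theta}+(1+o(1))\frac{\theta\sigma^2t\kappa^2}{2}=(1+o(1))\sigma\kappa\sqrt P.
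\end{align}

\section{Proof of Theorem \ref{thm:worst}}\label{app:worst}

Assume $\Sigma=\hat\Sigma=A$. By \eqref{eq:balanced}, we must show that
\begin{align}
\inf_{p_S,p_{\hat S}}\left\{\tfrac12W_2^2(p_S,p_{\hat S})+J(P)\right\}=(1+o(1))\tfrac34\zeta^{1/3}(2P)^{2/3}.\label{eq:goal}
\end{align}
Implied constants may depend on $A$.

\subsection{Converse for the Sparse Marginals}

Let $\nu:=(\zeta/(2P))^{1/3}$, and let $p_S=p_{\hat S}$ be given by \eqref{eq:sparse}. In view of \eqref{eq:minimax}, the upper bound in \eqref{eq:goal} follows from
\begin{align}
J(P)\leq\nu P+\frac{\zeta}{4\nu^2}+o(\nu P).\label{eq:sparsebound}
\end{align}
Note that $P$ has order $\nu^{-3}$ and that $p_\ell\sim a_\ell/(\nu b^2)$.

Fix a code. Let $B_i$ and $\hat B_i$ be the Bernoulli variables underlying $S_i$ and $\hat S_i$, and write $p_i$ for their mean. Put $V_i:=\E[\hat B_i|X]$ and $v_i:=\E[\hat B_i|W]$. By Pinsker's inequality and \eqref{eq:basic},
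\begin{align}
\Eb[(V_i-p_i)^2]\leq\frac P4,\qquad\text{and hence}\qquad\Eb[V_i^21\{V_i\geq2p_i\}]\leq P.\label{eq:pinsker}
\end{align}
For any $\tau>0$, the correlation of the code is
\begin{align}
\nu b^2\,\Eb[(B_i-p_i)(v_i-p_i)]\leq\underbrace{\nu b^2\,\Eb[(B_i-p_i)((v_i\wedge\tau)-p_i)]}_{=:J_a}+\underbrace{\nu b^2\,\Eb[(v_i-\tau)_+]}_{=:J_d}.
\end{align}
We will show that $J_a$ and $J_d$ draw on complementary parts of the power.

\emph{Step 1: Choice of scales.} Let $F(s):=\frac1nI(X;\sqrt sX+N)$. By the I-MMSE formula \cite{GSV05}, $\mu(s):=2F'(s)$ is $\frac1n$ times the minimum mean squared error of estimating $X$ from $\sqrt sX+N$. Thus $\mu$ is nonincreasing, with values in $[0,P]$.

Fix a positive integer $m$, and define $s_0:=\lceil b^2\rceil$ and $s_{j+1}:=s_j^{10}$. For some $s\in\{s_0,\ldots,s_{m-1}\}$,
\begin{align}
\mu(s)-\mu(s^{10})\leq P/m.\label{eq:pigeon}
\end{align}
This $s$ depends on the code, but $b^2\leq s\leq s_m=\nu^{o(1)}$. Set
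\begin{align}
t:=s^{-2},\qquad\tau:=s^{-4},\qquad k:=s^9.
\end{align}
By concavity of $F$,
\begin{align}
\frac1nI(S^n;W)\leq F(s^2)\leq F(s)+s^2F'(s)\leq\frac{\mu(s)+P/s}{2t}.\label{eq:infoA}
\end{align}
Let $Y_1,\ldots,Y_k$ be further channel outputs for the same input $X$, with fresh independent noises. Any $j$ such outputs carry information $nF(j)$ about $X$. Hence
\begin{align}
\frac1nI(Y;Y_1,\ldots,Y_k)&=\frac1n\big(I(X;Y)-I(X;Y|Y_1,\ldots,Y_k)\big)\nonumber\\
&=F(1)-F(k+1)+F(k)\leq\frac{P-\mu(s^{10})}{2}.\label{eq:infoD}
\end{align}

\emph{Step 2: The bound on $J_a$.} Let $r_i:=\Var(V_i)$ and $t_0:=1/b^2$. Bounding $\mathcal I$ by its tangent at $p_i=\E[V_i]$ gives
\begin{align}
\E[\mathcal I(V_i)^2]\leq\mathcal I(p_i)^2+\mathcal I'(p_i)^2r_i=(1+o(1))b^2(p_i^2+r_i).
\end{align}
By Jensen's inequality,
\begin{align}
\E[V_i^{2/(1+t_0)}]\leq(p_i^2+r_i)^{1/(1+t_0)}\leq p_i^{-2t_0}(p_i^2+r_i)=O(p_i^2+r_i).
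\end{align}
Since $t/t_0=tb^2\to0$, \eqref{eq:splitB} yields
\begin{align}
\E[(v_i-p_i)^2]=r_i+\E[\Var(v_i|X)]\leq(1+o(1))tb^2p_i^2+2r_i.
\end{align}
By \eqref{eq:pinsker}, $\frac1n\sum_ip_ir_i=O(\nu^{-4})$. This is negligible compared with $tb^2\sum_\ell p_\ell^3=\nu^{-3+o(1)}$, so
\begin{align}
\Eb[p_i(v_i-p_i)^2]\leq(1+o(1))\frac{t\zeta}{\nu^3b^4}.\label{eq:second}
\end{align}

Let $\theta:=b^2/(2t)$ and $\psi_i:=\theta((v_i\wedge\tau)-p_i)$. For small $P$ we have $p_i\leq\tau$, so $|\psi_i|\leq\theta|v_i-p_i|$ and $|\psi_i|\leq\theta\tau=b^2/(2s^2)\to0$. Moreover, $\ln\E[e^{x(B_i-p_i)}]\leq p_i(e^x-1-x)$. Combining \eqref{eq:DV}, \eqref{eq:infoA}, and \eqref{eq:second}, we get
\begin{align}
J_a\leq\nu b^2\left(\frac{\mu(s)+P/s}{2t\theta}+(1+o(1))\frac\theta2\cdot\frac{t\zeta}{\nu^3b^4}\right)=\nu\mu(s)+\frac{\zeta}{4\nu^2}+o(\nu P).\label{eq:Ja}
\end{align}

\emph{Step 3: The bound on $J_d$.} Since $(v_i-\tau)_+\leq v_i\wedge(v_i^6/\tau^5)$, \eqref{eq:splitC} gives $\E[(v_i-\tau)_+|X]\leq V_i\wedge(V_i^5/\tau^5)$. If $V_i<\tau^2$, then $V_i^5\leq(2p_i)^5+\tau^6V_i^21\{V_i\geq2p_i\}$. By \eqref{eq:pinsker},
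\begin{align}
\Eb[(v_i-\tau)_+]\leq\Eb[V_i1\{V_i\geq\tau^2\}]+\nu^{-5+o(1)}+\tau P,\label{eq:large}
\end{align}
and the last two terms are $o(P/b^2)$.

Run the decoder independently on each of $Y_1,\ldots,Y_k$. Let $\chi_i$ be the indicator that at least four of these $k$ reconstructions have Bernoulli value $1$ in coordinate $i$. Given $X$, the number that do is binomial with parameters $k$ and $V_i$, and it is independent of $\hat B_i$. If $V_i\geq\tau^2$, then $kV_i\geq s\to\infty$, so $\E[\chi_i|X]\to1$ uniformly. Thus
\begin{align}
\Eb[V_i1\{V_i\geq\tau^2\}]\leq(1+o(1))\Eb[\hat B_i\chi_i].\label{eq:detect}
\end{align}
On the other hand, the union bound and \eqref{eq:pinsker} give $\Eb[\chi_i]\leq k^4\Eb[V_i^4]\leq2k^4P$ for small $P$.

Let $\theta':=\ln(\nu/k^4)=(1+o(1))b^2/2$. Apply \eqref{eq:DV} to $(\hat B_i)$ with $Z=(\chi_i)$ and $\psi_i=\theta'\chi_i$. By data processing and \eqref{eq:infoD},
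\begin{align}
\theta'\,\Eb[\hat B_i\chi_i]\leq\frac{P-\mu(s^{10})}{2}+\frac{\nu}{k^4}\Eb[p_i\chi_i]=\frac{P-\mu(s^{10})}{2}+O\left(\frac P{b^2}\right).
\end{align}
Together with \eqref{eq:large} and \eqref{eq:detect}, this shows that
\begin{align}
J_d\leq\nu(P-\mu(s^{10}))+o(\nu P).\label{eq:Jd}
\end{align}
Adding \eqref{eq:Ja} and \eqref{eq:Jd} and using \eqref{eq:pigeon}, we obtain $J(P)\leq(1+\frac1m+o(1))\nu P+\zeta/(4\nu^2)$. Since $m$ is arbitrary, \eqref{eq:sparsebound} follows.

\subsection{Achievability for Arbitrary Marginals}

Consider any sequence of powers $P\to0$ and any accompanying sequence of pairs with covariance matrix $A$. To prove the lower bound in \eqref{eq:goal}, we may assume that $W_2^2(p_S,p_{\hat S})$ and $J(P)$ are $O(P^{2/3})$. Let $(S,\hat S)$ be an optimal coupling, so that $\|S-\hat S\|_2\to0$.

The concave function $J$ has a supporting line at $P$, with slope $\nu_0\geq0$ and intercept $\Psi\in[0,J(P)]$. In this subsection, put $\nu:=\nu_0+P^{-1/4}$. Then $\nu\to\infty$, $\Psi\to0$, and
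\begin{align}
J(P')\leq\nu P'+\Psi\ \text{ for all }P'\geq0,\qquad J(P)=\nu P+\Psi-o(P^{2/3}).\label{eq:line}
\end{align}
By \eqref{eq:minimax}, it suffices to show that
\begin{align}
\Psi\geq(1-o(1))\frac{\zeta}{4\nu^2}.\label{eq:intercept}
\end{align}
Fix $\epsilon\in(0,1)$.

\emph{Step 1: Digital codes control the tail.} Partition $\{x:\|x\|>\sqrt\nu\}$ into cells by intersecting it with a grid of cubes of side $\sqrt\nu/\ln\nu$. Ignore cells of probability zero. Let $q_j$ be the probability that $S$ lies in cell $j$, and let $x_j$ be the conditional mean of $S$ on that cell. Then $\sum_jq_j\leq\tr(A)/\nu$. Call cell $j$ \emph{heavy} if
\begin{align}
\|x_j\|^2>2(1+\epsilon)\nu\ln(1/q_j),
\end{align}
and \emph{light} otherwise. Let $h:=\sum_{\text{heavy}}q_j\|x_j\|^2\leq\tr(A)$. We claim that $h\to0$.

Let $M$ be the index of the cell containing $S$ if that cell is heavy, and let $M=0$ in all other cases. The heavy cells contribute at most $h/(2(1+\epsilon)\nu)$ to $H(M)$. Since $\ln(1/q_j)\to\infty$ uniformly, their total probability is $o(1/\nu)$, and this also bounds the contribution of the symbol $0$. Hence $2\nu H(M)\leq h/(1+\epsilon)+o(1)$. Also,
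\begin{align}
\E[\langle\E[S|M],\hat S\rangle]\geq\|\E[S|M]\|_2^2-o(1)\geq h-o(1).
\end{align}
Lemma \ref{lem:digital} and \eqref{eq:line} now give
\begin{align}
h-o(1)\leq\nu(e^{2H(M)}-1)+\Psi\leq\frac{h}{1+\epsilon}+o(1),
\end{align}
which proves the claim.

For $r\geq1$, there are $O((r\ln\nu)^L)$ cells with $\|x_j\|\leq r\sqrt\nu$. Light cells satisfy $q_j\leq e^{-\|x_j\|^2/(4\nu)}$. Hence the light cells with $\|x_j\|>\sqrt\nu\ln\nu$ contribute $o(1)$ to $\sum_jq_j\|x_j\|^2$. Number the remaining light cells $1,\ldots,K$, where $K=O((\ln\nu)^{2L})$, and define
\begin{align}
\tilde S:=\begin{cases}S,&\|S\|\leq\sqrt\nu,\\ x_j,&S\text{ lies in cell }j\in\{1,\ldots,K\},\\ 0,&\text{otherwise}.\end{cases}
\end{align}
Replacing $S$ by $x_j$ on every cell incurs a mean squared error of at most $L\,\tr(A)/(\ln\nu)^2$. Therefore
\begin{align}
\|S-\tilde S\|_2\to0,\qquad\|\tilde S\|\leq\sqrt\nu\ln\nu.\label{eq:tilde}
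\end{align}

\emph{Step 2: The truncated source can be hidden in Gaussian noise.} Let $\alpha^2:=\frac{1-\epsilon}{(1+\epsilon)\nu}$, and let $N_0\sim\mathcal N(0,I_L)$ be independent of everything else. We show that
\begin{align}
D(p_{\alpha\tilde S+N_0}\|\gamma)=o(\alpha^2).\label{eq:hide}
\end{align}
The estimate is similar in spirit to those for sparse signals below their detection threshold (see, e.g., \cite{NZ20}).

The density of $\alpha\tilde S+N_0$ with respect to $\gamma$ is $1+\sum_{j=0}^Ku_j$, where
\begin{align}
u_0:=\E[(\mathcal L_{\alpha S}-1)1\{\|S\|\leq\sqrt\nu\}],\qquad u_j:=q_j(\mathcal L_{\alpha x_j}-1),\quad j=1,\ldots,K.
\end{align}
Since $\E[S]=0$, we have $\|\E[S1\{\|S\|\leq\sqrt\nu\}]\|\leq\tr(A)/\sqrt\nu$. Together with \eqref{eq:LR}, this gives $\|u_0\|_{L^2(\gamma)}=O(1/\nu)$. For $j\geq1$, lightness means that $\alpha^2\|x_j\|^2/2\leq(1-\epsilon)\ln(1/q_j)$, so
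\begin{align}
\int|u_j|^{1+\epsilon}d\gamma\leq2q_j^{1+\epsilon}e^{\epsilon(1+\epsilon)\alpha^2\|x_j\|^2/2}\leq2q_j^{1+\epsilon^3}.
\end{align}
Let $\varphi(u):=u^2\wedge|u|^{1+\epsilon}$. For $u\geq-1$, the quantity $(1+u)\ln(1+u)-u$ is at most $u^2$. For $u\geq1$, it is at most $u\ln(1+u)\leq u^{1+\epsilon}/\epsilon$. In all cases it is at most $\varphi(u)/\epsilon$. The function $\varphi$ increases with $|u|$ and satisfies $\varphi(ru)\leq r^2\varphi(u)$ for $r\geq1$. Thus $\varphi(\sum_ju_j)\leq(K+1)^2\sum_j\varphi(u_j)$, and
\begin{align}
D(p_{\alpha\tilde S+N_0}\|\gamma)\leq\frac{(K+1)^2}{\epsilon}\left(O(\nu^{-2})+2\left(\frac{\tr(A)}{\nu}\right)^{1+\epsilon^3}\right)=o(1/\nu).
\end{align}
This proves \eqref{eq:hide}. Talagrand's inequality $W_2^2(p,\gamma)\leq2D(p\|\gamma)$ \cite{Talagrand96} then gives $W_2(p_{\alpha\tilde S+N_0},\gamma)=o(\alpha)$.

\emph{Step 3: An analog code of length $L$.} Take independent copies $(S(r),\tilde S(r),T(r))$, $r=1,\ldots,L$, of $(S,\tilde S,\hat S)$, and let
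\begin{align}
Z:=\alpha\sum_{r=1}^L\tilde S(r)+N_0.
\end{align}
Convolution does not increase $W_2$. Removing the summands one at a time, we get $W_2(p_Z,\gamma)=o(\alpha)$. We can therefore extend the probability space by a vector $G\sim\mathcal N(0,I_L)$ with $\|G-Z\|_2=o(\alpha)$. Since the $T(r)$ have mean zero,
\begin{align}
\E[GT(r)^T]=\alpha\E[\tilde S\hat S^T]+o(\alpha)=\alpha(A+o(1)).
\end{align}

Apply Lemma \ref{lem:analog} with $n=L$, the coupling $((T(1),\ldots,T(L)),G)$, and the input
\begin{align}
X:=\beta A\sum_{r=1}^L\big(\tilde S(r)-\E[\tilde S]\big)\in\mathbb R^L,\qquad\beta:=\frac{\alpha}{2\nu}.
\end{align}
By \eqref{eq:tilde}, the power per channel use is $P'=\beta^2(\zeta+o(1))$, and $\E[S(r)X^T]=\beta(A^2+o(1))$. Moreover, $\|X\|\leq\xi$ with $\xi=O(\beta\sqrt\nu\ln\nu)=o(\alpha)$. The error term in the lemma is thus $o(\alpha\beta)$, and $J(P')\geq\alpha\beta(\zeta+o(1))$. By \eqref{eq:line},
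\begin{align}
\Psi\geq J(P')-\nu P'\geq(\alpha\beta-\nu\beta^2)\zeta-o(\nu^{-2})=\left(\frac{1-\epsilon}{1+\epsilon}-o(1)\right)\frac{\zeta}{4\nu^2}.
\end{align}
Since $\epsilon$ is arbitrary, \eqref{eq:intercept} holds. This establishes \eqref{eq:goal}, and with it Theorem \ref{thm:worst}.

\end{document}
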